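\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Uad}{\mathbb U_{\rm ad}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Eigenvalue tail bounds for POD approximations of analytic control
problems based on random snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proper orthogonal decomposition (POD) approximations of discounted
infinite horizon control problems. Known error bounds contain, besides the tail of
the POD eigenvalues, the distance from the unknown optimal trajectories to the
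snapshots. We remove this distance for semilinear systems with additive control,
bounded trajectories and an analytic, one-sided Lipschitz right-hand side. The
snapshots are time derivatives along trajectories driven on $[0,T]$ by white noise
of random intensity. With $r$ modes and $O(r/\delta)$ trajectories, with probability
$1-\delta$, the error on $[0,T]$ is at most $C(r\cdot{\rm tail}/\delta)^{(1-\eta)/2}$
for all admissible controls at once. Here $\eta>0$ is arbitrary, and the constants
depend on $\eta$ and $T$ but not on the dimension or stiffness of the system. The
value function satisfies the same bound up to a term exponentially small in $T$.
If a linear feedback makes the system contracting, $64r/\delta$ trajectories give
the exponent $c/\log T$ for every $T\ge2$, and this order is sharp for our
snapshots. If small inputs are admissible, the tail is in turn bounded by a power of
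the Kolmogorov width of the reachable set. The first bound fails for constant
controls, for noise of fixed intensity, for $C^\infty$ nonlinearities and for $\eta=0$.
\end{abstract}

\section{Introduction}

This paper deals with reduced order models for optimal control by dynamic
programming. When the state equation is a discretized partial differential equation,
the Hamilton-Jacobi-Bellman (HJB) equation has too many variables to be solved on a
mesh. A standard remedy \cite{KVX,AFV,FGN} is to simulate the system for a few
controls, extract a space of small dimension $r$ by proper orthogonal decomposition
(POD), and solve the HJB equation of the projected system.

In practice $r$ is increased until the tail $\sum_{k>r}\lambda_k$ of the POD
eigenvalues is small. But the tail measures the error on the simulated trajectories,
and the optimal ones are not among them. The bounds of Alla, Falcone and Volkwein
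\cite{AFV} therefore contain projection errors that the tail does not control.
De Frutos, Garc\'{\i}a-Archilla and Novo \cite{FGN}, whose work is our starting point,
take time derivatives as snapshots. They estimate the projection errors by the tail
plus the distance to the nearest snapshot, from the initial state and from the
velocities produced by the optimal controls \cite[Lemmas 5 and 6]{FGN}. These
distances do not decrease as $r$ grows. Their analysis also asks that the discount
exceed a multiple of $r$ times the Lipschitz constant of the system, and this constant
blows up under mesh refinement.

The same difficulty is well known in open-loop control. The a priori estimates of
\cite{HV} use snapshots of the optimal solution. Otherwise one relies on a posteriori
estimates \cite{TV}, updates the basis during the optimization \cite{KV08}, or argues
by perturbation around the data that produced the snapshots, as is done for parameters
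in \cite{MXZ}. Bounds valid for all controls follow from Gramians for linear systems
\cite{Moore} and for bilinear ones \cite{Redmann}. For nonlinear systems, Kashima
\cite{Kashima} proposed the covariance of the response to white noise as a Gramian,
and it is known that a single input can distinguish all distinguishable states of an
analytic system \cite{Sussmann}. The closest quantitative result that we know is due
to Cohen, Dahmen, DeVore and Nichols \cite{CDDN}. They use holomorphic dependence on
parameters to show that greedy reduced basis methods can work with random training
sets, of size polynomial in the inverse of the accuracy. We are not aware of an error
bound in terms of the tail alone for a general class of nonlinear control systems.

We prove such a bound for semilinear systems with additive control, bounded
trajectories and an analytic, one-sided Lipschitz right-hand side, see (H1)--(H3)
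below. As in \cite{FGN} the snapshots are time derivatives, but the system is driven on
$[0,T]$ by white noise whose \emph{intensity is drawn at random} for each trajectory.
Let
\[
\varepsilon_r=\Bigl(\frac r\delta\sum_{k>r}\lambda_k\Bigr)^{1/2},
\]
where $\delta$ is the allowed probability of failure. Theorem~\ref{th:main} shows that,
with $Cr/\delta$ trajectories, the reduced model has error at most
$C\varepsilon_r^{1-\eta}$ on $[0,T]$ for every admissible control. The constant depends
on $\eta>0$ and $T$. It does not depend on the dimension, the stiffness or the accuracy.
For every bounded Lipschitz cost and every discount $\lambda>0$, the value function
inherits this bound, up to $O(e^{-\lambda T/2})$, at all states reachable within time
$T/2$. Optimal controls need not be regular or even exist.

Theorem~\ref{th:long} treats long horizons for systems that a linear feedback makes
contracting. There $64r/\delta$ trajectories give the exponent $c/\log T$.
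Theorem~\ref{th:width} shows that the noise does not spoil the decay of the
eigenvalues: when small inputs are admissible, the tail is bounded by a power of the
Kolmogorov width of the reachable set. Together they give an a priori rate for the
infinite horizon value function.

The proof has three steps. First, a new random trajectory is likely to be close to the
POD space. This is a leave-one-out argument with ridge leverage scores, a tool of
randomized linear algebra \cite{CLMMPS,CMM}. Second, contracting the noise towards any
admissible control gives a law with a controlled density with respect to the original
one. This is the main new point. It is false for noise of fixed intensity, since Wiener
measures of different intensities are mutually singular. Third, smallness of the
projection error propagates along a segment to that control, by analyticity. The use of
segments follows the proof of the multivariate Remez inequality in \cite{BG}.

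Section 2 contains the model problem and some preliminaries. Section 3 introduces the
method and analyzes it. In Section 4 we check the hypotheses for the reaction-diffusion
equations of \cite{FGN} and give examples that delimit the results. Section 5 has the
conclusions.

\section{Model problem and preliminary results}

Let $(\cdot,\cdot)_0$ be an inner product in $\R^n$ and let $A$ be a self-adjoint
operator with all its eigenvalues in $[1,\infty)$. We put $(y,z)_s=(A^sy,z)_0$ and
write $\|\cdot\|_s$ for the associated norm, also on $\mathbb C^n$. For a parabolic
equation these are discrete Sobolev norms. For a nonstiff system one can take $A=I$.
Euclidean norms and the Lebesgue measure are denoted by $|\cdot|$. The state equation is
\begin{equation}\label{sys}
\dot y=f(y)+Bu,\qquad f(y)=-Ay+F(y),
\end{equation}
where $F$ is locally Lipschitz and $B$ has columns $b_1,\dots,b_m$. The set $\Uad$
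consists of the measurable controls with values in a compact set
$U_{\rm ad}\subset\R^m$. If $y(\cdot)$ is the solution with initial state $x$, the cost
and the value function are
\[
J(x,u)=\int_0^\infty g(y(t),u(t))e^{-\lambda t}\,dt,\qquad v(x)=\inf_{u\in\Uad}J(x,u).
\]
Here $\lambda>0$, and $g$ is continuous, bounded and Lipschitz in the state, normalized
so that
\begin{equation}\label{g}
|g(y,u)|\le1,\qquad |g(y,u)-g(z,u)|\le\|y-z\|_0 .
\end{equation}
We fix $y_0\in\R^n$ and denote by $y_u$ the solution of \eqref{sys} with $y_u(0)=y_0$.

To allow rough controls we work with their primitives. An \emph{input} is a continuous
function $w:[0,\infty)\to\R^m$ with $w(0)=0$. An input given on $[0,T]$ is extended as
a constant. We set
\[
[w]_\alpha=\sup_{0<t-s\le1}\frac{|w(t)-w(s)|}{(t-s)^\alpha},
\qquad\text{so that}\quad [w]_{1/3}\le[w]_{2/5}\le[w]_1 .
\]
We also fix a linear feedback $K:\R^n\to\R^m$, which may be zero and serves only to
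generate snapshots. With $G(y)=F(y)-BKy$, the response to $w$ is the solution of
\begin{equation}\label{Y}
Y_w(t)=y_0+\int_0^t\bigl(-AY_w+G(Y_w)\bigr)\,ds+Bw(t).
\end{equation}
Thus $y_u=Y_{w_u}$, where $w_u(t)=\int_0^t(u+Ky_u)\,ds$.

We assume throughout that the following hold for some $L,M,R\ge1$.
\begin{itemize}
\item[(H1)] \emph{Boundedness.} We have $\|y_0\|_{7/3}\le L$, $\|b_l\|_{7/3}\le L$,
$|Ky|\le L\|y\|_0$, and $|u|\le L$ on $U_{\rm ad}$. Moreover, $[w_u]_1\le R$ for
$u\in\Uad$, and $\|Y_w(t)\|_2\le M$ for all $t\ge0$ whenever $[w]_{2/5}\le2R$.
\item[(H2)] \emph{Analyticity.} $F$ extends holomorphically, with $\|F\|_1\le L$, to
\[
\mathcal O=\{y+z:\ y\in\R^n,\ \|y\|_2\le M,\ z\in\mathbb C^n,\ \|z\|_2<1/L\}.
\]
\item[(H3)] \emph{Stability.} If $\|y\|_1\le M$, then
$(f(y)-f(z),y-z)_0\le L\|y-z\|_0^2$ for all $z\in\R^n$, and
$\|F(y)-F(z)\|_0\le L\|y-z\|_1$ for $\|z\|_1\le M$.
\end{itemize}
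Two further hypotheses are used only where stated.
\begin{itemize}
\item[(H4)] \emph{Contraction under the feedback.}
$(G'(y)x,x)_0\le(1-1/L)\|x\|_1^2$ for all real $x,y$ with $\|y\|_2\le M$.
\item[(H5)] \emph{Small inputs are admissible.} If $[w]_1\le1/L$, then
$\dot w-KY_w\in\Uad$.
\end{itemize}
For $K=0$, (H5) says that $U_{\rm ad}$ contains a ball around the origin. Unless we say
otherwise, $C$ and $c$ are positive constants that depend only on $L,M,R,m$ and
$\lambda$. No constant in Sections 2 and 3 depends on $n$, $A$ or $r$.

We need two linear estimates. If $\dot X+AX=h$, testing with $A^sX$ gives
\begin{equation}\label{energy}
\frac d{dt}\|X\|_s^2+\|X\|_{s+1}^2\le\|h\|_{s-1}^2 .
\end{equation}
Next, for a real or complex input let $Z_w(t)=-\int_0^tAZ_w\,ds+Bw(t)$. The component
of $Z_w$ along a unit eigenvector $e$ with eigenvalue $\mu$ is $\sum_l(b_l,e)_0z_l$, where
\[
z(t)=e^{-\mu t}w(t)+\int_0^t\mu e^{-\mu s}\bigl(w(t)-w(t-s)\bigr)\,ds .
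\]
Since $\mu\ge1$, we have $|w(t)-w(t-s)|\le2\mu^{-1/3}(1+\mu s)[w]_{1/3}$. Hence
$|z(t)|\le C\mu^{-1/3}[w]_{1/3}$, and $\|b_l\|_{7/3}\le L$ yields
\begin{equation}\label{Z}
\|Z_w(t)\|_3\le C[w]_{1/3},\qquad t\ge0 .
\end{equation}

The next lemma is a form of the classical propagation of smallness from measurable
sets, see \cite{Vessella,AE}. We include a proof because the exponents matter.

\begin{lemma}\label{le:prop}
Let $0<a\le1$ and let $\psi$ be holomorphic on $\{\zeta:\dist(\zeta,[0,1])<a\}$, with
values in a Hilbert space and $\|\psi\|\le1$. Let $I\subset[0,1]$ be a closed interval
of length $\ell\le ae^{-8}$, and suppose that $\|\psi\|\le\epsilon$ on a subset of $I$
of measure at least $\ell/4$. Then
\begin{equation}\label{prop}
\max_I\|\psi\|\le44\,\epsilon^{1-4/\log(a/\ell)},\qquad
\|\psi(1)\|\le44\,\epsilon^{c_a/\log(a/\ell)},
\end{equation}
where $c_a>0$ depends only on $a$.
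\end{lemma}

\begin{proof}
We may assume that $\psi$ is scalar and $0<\epsilon<1$. Let $k$ be the least integer
with $(\ell/a)^k\le\epsilon$. Fix $\zeta_0\in I$, and let $D$ be the closed disc with
centre $\zeta_0$ and radius $\ell$. The Taylor polynomial $P$ of degree $k-1$ at
$\zeta_0$ satisfies $|\psi-P|\le2\epsilon$ on $D$. Taking quantiles of the closed set
$\{s\in I:|\psi(s)|\le\epsilon\}$, we find points $s_1,\dots,s_k$ in it with
$|s_i-s_j|\ge|i-j|\ell/(4k)$. On $D$, the moduli of their Lagrange polynomials add up
to at most
\[
(8k)^{k-1}\sum_{i=1}^k\frac1{(i-1)!\,(k-i)!}=16^{k-1}\frac{k^k}{k!}\le\frac{44^k}{16}.
\]
As $|P(s_i)|\le3\epsilon$, we get $|\psi|\le44^k\epsilon$ on $D$. This proves the first
bound, because $k\le1+\log(1/\epsilon)/\log(a/\ell)$ and $\log44<4$.

In particular $|\psi|\le44\epsilon^{1/2}$ on $D$. The three circles theorem with radii
$\ell,a/4,a$ gives $|\psi|\le44\epsilon^{\log2/\log(a/\ell)}$ for
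$|\zeta-\zeta_0|\le a/4$. With radii $a/4,a/2,a$ it allows us to move the centre of
this disc by $a/4$, at the price of halving the exponent. After at most $4/a$ moves
the disc contains the point $1$.
\end{proof}

\section{POD approximation of the control problem based on random snapshots}

\subsection{POD approximation based on random snapshots}

Fix $T\ge2$. Let $W$ be a standard Brownian motion in $\R^m$ on $[0,T]$, and let
$\sigma$ be independent of $W$ and uniformly distributed in $(0,1)$. Let $\cK$ be the
set of inputs on $[0,T]$ with $[w]_{2/5}\le2R$. It is convex and symmetric. The
\emph{training law} $\nu$ is the law of $\sigma W$ conditioned on $\sigma W\in\cK$. In
other words, we use white noise $\sigma\dot W$ and reject samples that are too large.

Put $\kappa(s)=\PP(\sigma\ge s,\ \sigma W\in\cK)$. The H\"older seminorms of order
$2/5$ of $W$ on consecutive unit intervals are independent, have finite mean, and are
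less than $R$ with positive probability \cite{Bogachev}. Hence $\EE[W]_{2/5}\le CT$ and
$\PP(W\in\cK)\ge e^{-CT}$. Using Markov's inequality for the first bound, we get
\begin{equation}\label{kappa}
\kappa(0)\ge c/T,\qquad \kappa(1/2)\ge e^{-CT}.
\end{equation}

The snapshots of an input $w$ are $y_0$, the columns of $B$, and the time derivatives
of $Y_w$ with the control term removed. Their correlation operator is
\[
\mathcal C(w)=y_0\otimes y_0+\sum_{l=1}^mb_l\otimes b_l
+\frac1T\int_0^Tf(Y_w(t))\otimes f(Y_w(t))\,dt,
\]
where $(y\otimes y)x=(y,x)_1y$. Let $w^1,\dots,w^p$ be independent samples of $\nu$, and
let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of
$p^{-1}\sum_i\mathcal C(w^i)$. For $1\le r<n$, the POD space $V^r$ is spanned by the
first $r$ eigenvectors, ties being broken by a fixed measurable rule. We denote by
$P^r$ the $(\cdot,\cdot)_1$-orthogonal projection onto $V^r$.

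For a subspace $V$, with $Q$ the $(\cdot,\cdot)_1$-orthogonal projection onto its
complement, we define
\[
\Phi_V(w)=\bigl(Qy_0,\ Qb_1,\dots,Qb_m,\ Qf(Y_w)\bigr).
\]
Its Hilbert norm $\phi_V(w)$ is given by
\[
\phi_V(w)^2=\|Qy_0\|_1^2+\sum_l\|Qb_l\|_1^2+\frac1T\int_0^T\|Qf(Y_w)\|_1^2\,dt
=\tr(Q\,\mathcal C(w)).
\]
We drop the subscript when $V=V^r$. The optimality of POD \cite{KV01} reads
\begin{equation}\label{pod}
\sum_{k>r}\lambda_k=\frac1p\sum_{i=1}^p\phi(w^i)^2
=\min_{\dim V=r}\frac1p\sum_{i=1}^p\phi_V(w^i)^2 .
\end{equation}
From now on $0<\delta<1$ and $\varepsilon_r^2=(r/\delta)\sum_{k>r}\lambda_k$. We first
show that the tail controls the error for most random inputs.

\begin{lemma}\label{le:loo}
Let $0<\theta<1$ and $p\ge8r/(\theta\delta)$. With probability at least $1-\delta$, the
set $\cB=\{w\in\cK:\phi(w)^2>8\varepsilon_r^2/\theta\}$ satisfies $\nu(\cB)\le\theta$.
\end{lemma}

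\begin{proof}
Draw one more sample $w^{p+1}$ and put $\mathcal C_i=\mathcal C(w^i)$,
$S=\sum_{i=1}^{p+1}\mathcal C_i$. Let $\tau$ and $\tau_i$ be the sums of all but the $r$
largest eigenvalues of $S$ and of $S-\mathcal C_i$. Let $Q_i$ project onto the
complement of the POD space obtained when $w^i$ is left out, and set
$e_i=\tr(Q_i\mathcal C_i)$. By optimality, $\tau\le\tr(Q_iS)=\tau_i+e_i$.

Let $H=S+\tau I$ and $q_i=\tr(H^+\mathcal C_i)$, with $H^+$ the pseudoinverse. Then
$\sum_iq_i$ is the sum of $\mu/(\mu+\tau)$ over the positive eigenvalues $\mu$ of $S$,
so it is at most $r+1\le2r$. The range of $H$ contains that of $\mathcal C_i$. Therefore
$\mathcal C_i=H^{1/2}N_iH^{1/2}$ with $N_i\ge0$ and $\tr N_i=q_i$, and
\[
e_i=\tr(N_iH^{1/2}Q_iH^{1/2})\le q_i\|Q_iHQ_i\|\le q_i(\tau_i+e_i+\tau)
\le2q_i(\tau_i+e_i).
\]
Put $t=2r/(\theta\delta p)\le1/4$. At most $\theta\delta p$ indices have $q_i>t$, and
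for the others $e_i\le4t\tau_i$. The samples are exchangeable, so
$\PP(e_{p+1}>4t\tau_{p+1})\le\theta\delta$. Now $e_{p+1}=\phi(w^{p+1})^2$ and
$4t\tau_{p+1}=8\varepsilon_r^2/\theta$. Thus $\EE\,\nu(\cB)\le\theta\delta$, and
Markov's inequality completes the proof.
\end{proof}

The inputs $w_u$ form a $\nu$-null set, so Lemma~\ref{le:loo} says nothing about them
directly. The next lemma joins each of them to a segment on which a set of small
measure is mostly avoided.

\begin{lemma}\label{le:ray}
Let $w^*$ be an input on $[0,T]$ with $[w^*]_1\le R$, and let $\cB\subset\cK$ be a Borel
set. Let $\sigma_0,s_1\in(0,1)$ and let $I\subset[0,s_1]$ be an interval. There is
$w\in\cK$ such that
\[
\bigl|\{s\in I:\ sw^*+(1-s)w\in\cB\}\bigr|\le\Lambda\,\nu(\cB)\,|I|,
\]
where
\begin{equation}\label{Lambda}
\Lambda=\frac{2\kappa(0)}{(1-s_1)\kappa(\sigma_0)}
\exp\Bigl(\frac{s_1^2R^2T}{2(1-s_1)^2\sigma_0^2}\Bigr).
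\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the event that $\sigma\ge\sigma_0$, $\sigma W\in\cK$ and
$\int_0^T\dot w^*\cdot dW\le0$. By the symmetry $W\mapsto-W$ we have
$\PP(\mathcal A)\ge\kappa(\sigma_0)/2>0$. Fix $s\in I$ and condition on a value
$\sigma\ge\sigma_0$. Then
\[
w_s:=sw^*+(1-s)\sigma W=(1-s)\sigma(W+h),\qquad h=\frac{sw^*}{(1-s)\sigma}.
\]
The Cameron--Martin formula \cite{Bogachev} states that, for measurable $\Psi\ge0$,
\[
\EE\Bigl[\Psi(W+h)\exp\Bigl(-\int_0^T\dot h\cdot dW-\frac12\int_0^T|\dot h|^2dt\Bigr)\Bigr]
=\EE\,\Psi(W).
\]
On $\mathcal A$ this weight is at least $1/\Lambda_0$, where $\Lambda_0$ is the
exponential factor in \eqref{Lambda}. Hence
$\PP(\mathcal A,\,w_s\in\cB\mid\sigma)\le\Lambda_0\PP((1-s)\sigma W\in\cB\mid\sigma)$.
We integrate in $\sigma$ and substitute $\sigma'=(1-s)\sigma$:
\[
\PP(\mathcal A,\,w_s\in\cB)\le\frac{\Lambda_0}{1-s}\int_0^1\PP(\sigma'W\in\cB)\,d\sigma'
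=\frac{\Lambda_0}{1-s}\,\kappa(0)\,\nu(\cB).
\]
So $\PP(w_s\in\cB\mid\mathcal A)\le\Lambda\nu(\cB)$ for all $s\in I$. By Fubini's
theorem, some outcome $w=\sigma W$ in $\mathcal A$ has the required property.
\end{proof}

\subsection{The POD control problem}

The reduced system is the Galerkin approximation of \eqref{sys}: find $y^r(t)\in V^r$ with
\begin{equation}\label{rom}
(\dot y^r,\varphi)_0=(f(y^r)+Bu,\varphi)_0,\qquad\varphi\in V^r .
\end{equation}
For $A=I$ this is the projection used in \cite{FGN}. By (H3) with $y=0$, the solutions
of \eqref{sys} and \eqref{rom} exist for all times. We write $y_u^r$ for the solution
that starts at $P^ry_0$, and $J^r$, $v^r$ for the cost and value function of \eqref{rom}.

Let $\Omega=\{y_u(t):u\in\Uad,\ 0\le t\le T/2\}$. We shall bound
\[
\cE_T=\sup_{u\in\Uad}\max_{0\le t\le T}\|y_u(t)-y_u^r(t)\|_0,\qquad
\cE=\sup\bigl|J(x,u)-J^r(P^rx,u)\bigr|,
\]
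where the second supremum is over all $x\in\Omega$, all $u\in\Uad$ and all $g$ satisfying
\eqref{g}. For such $x$, $u$ and $g$,
\begin{align}
|v(x)-v^r(P^rx)|&\le\cE,\label{value}\\
J(x,u)-v(x)&\le J^r(P^rx,u)-v^r(P^rx)+2\cE.\notag
\end{align}
So $\cE$ bounds the error in the value function, and an optimal control of the reduced
problem loses at most $2\cE$ on the full one.

\begin{lemma}\label{le:gal}
Let $\phi_*=\sup_{u\in\Uad}\phi(w_u)$ and $\alpha=\min\{1,\lambda/(2L)\}$. Then
\[
\cE_T\le CTe^{LT}\phi_*,\qquad
\cE\le C\min\{Te^{LT}\phi_*,\,(T\phi_*)^\alpha\}+\frac2\lambda e^{-\lambda T/2}.
\]
\end{lemma}

\begin{proof}
Let $y=y_u$ and $Q=I-P^r$. From \eqref{sys} and the definition of $\phi$,
\[
\max_{0\le t\le T}\|Qy(t)\|_1\le\|Qy_0\|_1+\int_0^T\|Q\dot y\|_1\,dt\le CT\phi_* .
\]
Let $y^r$ solve \eqref{rom} with $y^r(t_1)=P^ry(t_1)$, and put $e=P^ry-y^r$. Since
$(AQy,e)_0=0$,
\[
(\dot e,e)_0=(f(P^ry)-f(y^r),e)_0+(F(y)-F(P^ry),e)_0-(Q\dot y,e)_0 .
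\]
We have $\|P^ry\|_1\le\|y\|_1\le M$. By (H3) the right-hand side is at most
$(L\|e\|_0+L\|Qy\|_1+\|Q\dot y\|_1)\|e\|_0$, and Gronwall's lemma gives
\[
\|y(t)-y^r(t)\|_0\le CTe^{L(t-t_1)}\phi_*,\qquad t_1\le t\le T .
\]
The case $t_1=0$ is the first bound. An admissible trajectory from $x\in\Omega$ is the
part of some $y_u$ after a time $t_1\le T/2$. So \eqref{g} gives
\[
\cE\le\int_0^{T/2}e^{-\lambda t}\min\{2,CTe^{Lt}\phi_*\}\,dt+\frac2\lambda e^{-\lambda T/2}.
\]
The second bound follows from $\min\{2,z\}\le z$ and $\min\{2,z\}\le2z^\alpha$.
\end{proof}

\subsection{Error analysis of the method}

It remains to show that $\Phi_V$ is holomorphic on a neighbourhood of $\cK$ whose size
does not depend on the discretization. Let $\cK_\rho$ be the set of sums $w+\omega$ with
$w\in\cK$ and $\omega$ a complex input with $[\omega]_{1/3}<\rho$.

\begin{lemma}\label{le:hol}
There is $\rho\in(0,1]$, depending only on $L,M,R,m,T$, such that for inputs in
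$\cK_\rho$ the solution of \eqref{Y} exists on $[0,T]$ and stays in $\mathcal O$. Under
(H4), $\rho$ is independent of $T$. For every subspace $V$ we have $\phi_V\le C_0$ on
$\cK_\rho$, with $C_0\ge1$ depending only on $L,M,R,m$. If
$\zeta\mapsto w_\zeta\in\cK_\rho$ is holomorphic for the maximum norm on $[0,T]$, then
$\zeta\mapsto\Phi_V(w_\zeta)$ is holomorphic.
\end{lemma}

\begin{proof}
Write $Y=Y_w$, $Z=Z_\omega$ and $Y_{w+\omega}=Y+Z+x$. Then $x(0)=0$ and
\[
\dot x+Ax=G'(Y)x+h,\qquad h=G(Y+Z+x)-G(Y)-G'(Y)x .
\]
By \eqref{Z}, $\|Z\|_2\le C\rho\le1/(4L)$ for small $\rho$. As long as
$\|x\|_2\le1/(4L)$, Cauchy's estimates and (H2) give
\[
\|G'(Y)x\|_1\le C\|x\|_2,\qquad \|h\|_1\le C(\rho+\|x\|_2^2).
\]
Also $\|G'(Y)x\|_0\le C\|x\|_1$ by (H3). Hence \eqref{energy} yields
\begin{equation}\label{x12}
\frac d{dt}\|x\|_s^2+\|x\|_{s+1}^2\le C\|x\|_s^2+C\|h\|_1^2,\qquad s=1,2 .
\end{equation}
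The case $s=2$ gives $\|x\|_2\le Ce^{CT}\rho$. For small $\rho$ the threshold $1/(4L)$ is
therefore never reached.

If (H4) holds, we apply it to the real and imaginary parts of $x$ and obtain
\[
\frac d{dt}\|x\|_0^2+L^{-1}\|x\|_1^2\le C\|h\|_1^2 .
\]
Let $N=\|x\|_2^2+c_1\|x\|_1^2+c_2\|x\|_0^2$, with first $c_1$ and then $c_2$ chosen large.
Together with \eqref{x12} we get $\dot N\le-cN+CN^2+C\rho^2$. As $N(0)=0$, it follows
that $N\le C\rho^2$ at all times, provided $\rho$ is below a constant independent of $T$.

In both cases $X=Y_{w+\omega}-Z_{w+\omega}$ solves $\dot X+AX=G(Y_{w+\omega})$,
$X(0)=y_0$. So $\int_0^T\|X\|_3^2\,dt\le CT$ by \eqref{energy}. With \eqref{Z} and
$\|f(y)\|_1\le\|y\|_3+L$ on $\mathcal O$, this bounds $\phi_V$. The last assertion is the
holomorphic dependence on parameters for the ordinary differential equation satisfied by
$Y_{w_\zeta}-Bw_\zeta$.
\end{proof}

We can now prove the main result.

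\begin{theorem}\label{th:main}
Assume (H1)--(H3), and let $T\ge2$ and $0<\eta<1$. There is a constant $C_1$, depending
only on $\eta,T,L,M,R,m,\lambda$, with the following property. If $p\ge C_1r/\delta$,
then with probability at least $1-\delta$
\begin{align}
\cE_T&\le C_1\Bigl(\frac r\delta\sum_{k>r}\lambda_k\Bigr)^{(1-\eta)/2},\label{main1}\\
\sup_{x\in\Omega}|v(x)-v^r(P^rx)|\le\cE&\le
C_1\Bigl(\frac r\delta\sum_{k>r}\lambda_k\Bigr)^{(1-\eta)/2}
+\frac2\lambda e^{-\lambda T/2}.\label{main2}
\end{align}
If (H4) also holds, one can take $C_1=e^{C_\eta T}$ with $C_\eta$ independent of $T$.
\end{theorem}

\begin{proof}
Let $a=\rho/(3R)$. For $u\in\Uad$, with $w_u$ restricted to $[0,T]$, and $w\in\cK$, put
\begin{equation}\label{psi}
\psi(\zeta)=C_0^{-1}\Phi\bigl(\zeta w_u+(1-\zeta)w\bigr).
\end{equation}
The segment from $w$ to $w_u$ lies in $\cK$, and $[w_u-w]_{1/3}\le3R$. By
Lemma~\ref{le:hol}, $\psi$ is holomorphic and bounded by $1$ within distance $a$ of $[0,1]$.

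Take $\ell=ae^{-8/\eta}$, $s_1=1-\ell/2$ and $\sigma_0=1/2$. By \eqref{kappa}, the
constant \eqref{Lambda} satisfies $2\le\Lambda\le\exp(CT/\ell^2)$. Let
$\theta=1/(2\Lambda)$ and $p\ge16\Lambda r/\delta$. By Lemma~\ref{le:loo}, with
probability at least $1-\delta$ the set
$\cB=\{w\in\cK:\phi(w)>4\Lambda^{1/2}\varepsilon_r\}$ has $\nu(\cB)\le\theta$. This
event does not involve any control, and we assume from now on that it occurs.

Let $u\in\Uad$. Lemma~\ref{le:ray}, with $w^*=w_u$, provides $w\in\cK$ for which
$\|\psi\|\le4\Lambda^{1/2}\varepsilon_r$ on at least half of $[1-\ell,s_1]$. This is a
subset of $I=[1-\ell,1]$ of measure at least $\ell/4$. We apply the first bound in
\eqref{prop} with $\epsilon=\min\{1,4\Lambda^{1/2}\varepsilon_r\}$ and obtain
\[
\phi(w_u)=C_0\|\psi(1)\|\le44C_0\,\epsilon^{1-\eta/2}\le C\Lambda^{1/2}\varepsilon_r^{1-\eta}.
\]
Since $u$ is arbitrary, Lemma~\ref{le:gal} and \eqref{value} give \eqref{main1} and
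\eqref{main2}. Under (H4), $\ell$ is independent of $T$, which proves the last statement.
\end{proof}

\begin{remark}
The eigenvalues in \eqref{main1} and \eqref{main2} are those computed from the sample,
and the optimal controls do not appear. If the HJB equation of \eqref{rom} is solved
numerically, the error of that scheme is simply added to \eqref{main2}.
\end{remark}

\begin{remark}
Assume (H4). For a small tolerance $\epsilon$ take $T=(2/\lambda)\log(1/\epsilon)$, so
that $C_1=\epsilon^{-2C_\eta/\lambda}$. If the computed tail gives
$\varepsilon_r\le\epsilon$, then \eqref{main2} becomes
$\cE\le C\epsilon^{1-\eta-2C_\eta/\lambda}$. For large discounts the order is thus close
to one on the whole horizon.
\end{remark}

The constant $C_1$ grows very fast as $\eta\to0$ or $T\to\infty$. With a smaller
exponent, the number of trajectories can be made independent of both $T$ and the system.

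\begin{theorem}\label{th:long}
Assume (H1)--(H4), and let $T\ge2$ and $p\ge64r/\delta$. With probability at least
$1-\delta$,
\begin{equation}\label{long}
\sup_{x\in\Omega}|v(x)-v^r(P^rx)|\le\cE\le
CT\Bigl(\frac r\delta\sum_{k>r}\lambda_k\Bigr)^{c/\log T}+\frac2\lambda e^{-\lambda T/2},
\end{equation}
where $C$ and $c$ do not depend on $T$. Without (H4) the same holds with $C$ and $c$
depending on $T$.
\end{theorem}

\begin{proof}
We use \eqref{psi} again, now near the other end of the segment. Take
$\sigma_0=\kappa(0)/2$, so that $\kappa(\sigma_0)\ge\kappa(0)/2$ and $\sigma_0\ge c/T$.
Take $\ell=s_1=c_1T^{-3/2}$, with $c_1$ so small that $\ell\le ae^{-8}$ and
$\Lambda\le5$. Under (H4), $a$ and $c_1$ are independent of $T$. Lemma~\ref{le:loo} with
$\theta=1/8$ shows that $\nu(\phi>8\varepsilon_r)\le1/8$ with probability at least
$1-\delta$. In that event, for each $u\in\Uad$, Lemma~\ref{le:ray} gives $w\in\cK$ such
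that $\|\psi\|\le8\varepsilon_r$ on a subset of $[0,\ell]$ of measure at least $3\ell/8$.
Since $\log(a/\ell)\le C\log T$, the second bound in \eqref{prop} gives
$\phi(w_u)\le C\varepsilon_r^{c/\log T}$. We conclude with Lemma~\ref{le:gal}.
\end{proof}

\subsection{The size of the tail}

White noise is not an admissible control, so it might produce a tail that decays much
more slowly than necessary. To rule this out we compare the tail with the Kolmogorov
width of the reachable set,
\[
d_r=\min_{\dim V=r}\ \sup_{u\in\Uad,\ t\ge0}\ \min_{z\in V}\|y_u(t)-z\|_1 .
\]
We first pass from states to time derivatives.

\begin{lemma}\label{le:der}
Assume (H1)--(H3) and (H5), and let $V$ attain $d_r$. Then $\phi_V(w)\le Cd_r^{1/8}$ for
every real input with $[w]_1\le1/L$.
\end{lemma}

\begin{proof}
We may assume $d_r\le1$. Let $Y=Y_w$, $Z=Z_w$, $0<h\le1$ and $D_hY(t)=Y(t+h)-Y(t)$. By
(H5), $\|QY(t)\|_1\le d_r$ for all $t$. The right-hand side of
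$\dot Y+AY=G(Y)+B\dot w$ is bounded in $\|\cdot\|_1$, and
$\|A^se^{-tA}\|\le Ct^{-s}e^{-t/2}$ for $0\le s\le1$. Variation of constants gives
$\|Y\|_{7/3}+\|Z\|_4\le C$, and then the equations give
$\|\dot Y\|_0+\|\dot Z\|_2\le C$. By interpolation,
\[
\|D_hY\|_2\le Ch^{1/7},\qquad\|D_hZ\|_3\le Ch^{1/2}.
\]
We apply \eqref{energy} with $s=2$ to $D_h(Y-Z)$, whose right-hand side $D_hG(Y)$ is
$O(h^{1/7})$ in $\|\cdot\|_1$. This gives $\int_0^T\|D_hY\|_3^2\,dt\le CTh^{2/7}$, and so
$\int_0^T\|D_hf(Y)\|_1^2\,dt\le CTh^{2/7}$. Now
\[
D_hY(t)=hf(Y(t))+\int_0^hD_sf(Y)(t)\,ds+B\xi(t),\qquad|\xi(t)|\le Ch .
\]
Applying $Q$, we obtain $\phi_V(w)\le C(d_r/h+h^{1/7}+\max_l\|Qb_l\|_1)$.

To bound $Qb_l$, compare the responses to the zero input and to $te_l/L$, where $e_l$ is
the $l$-th coordinate vector. On $[0,h]$ both stay within $Ch^{1/7}$ of $y_0$ in
$\|\cdot\|_2$. Hence their difference at time $h$ is, in $\|\cdot\|_1$,
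\[
\frac1L\int_0^he^{-sA}b_l\,ds+O(h^{8/7})=\frac hLb_l+O(h^{8/7}).
\]
So $\|Qb_l\|_1\le C(d_r/h+h^{1/7})$. Take $h=d_r^{7/8}$, or let $h\to0$ if $d_r=0$.
\end{proof}

\begin{theorem}\label{th:width}
Assume (H1)--(H3) and (H5). There are $C_2,\beta>0$, depending only on $L,M,R,m,T$, such
that for every $p$ and every sample
\[
\sum_{k>r}\lambda_k\le C_2\,d_r^{\,\beta}.
\]
Under (H4), $C_2$ and $\beta$ are independent of $T$.
\end{theorem}

\begin{proof}
Let $V$ attain $d_r$. We may assume $d_r\le1$. By \eqref{pod} it suffices to prove
$\phi_V\le Cd_r^c$ on $\cK$. In this proof constants may also depend on $\rho$.

Let $\omega=\omega_1+i\omega_2$ be a complex input with
$[\omega]_1\le\rho_1:=\min\{\rho,1/L\}/4$. The function $\Phi_V(\omega_1+\zeta\omega_2)$
is holomorphic and bounded by $C_0$ for $|\zeta|\le2$. By Lemma~\ref{le:der} it is bounded
by $Cd_r^{1/8}$ on the real diameter. The two constants theorem in the upper half disc,
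at $\zeta=i$, gives
\begin{equation}\label{complex}
\phi_V(\omega)\le Cd_r^c,\qquad[\omega]_1\le\rho_1 .
\end{equation}

Now let $w\in\cK$, and let $I_jw$ be its piecewise linear interpolant with step $2^{-j}$.
Put $\Delta_0=I_0w$ and $\Delta_j=I_jw-I_{j-1}w$ for $j\ge1$. Then
$[\Delta_j]_1\le C2^{3j/5}$, and $|\Delta_j|\le C2^{-2j/5}$ for $j\ge1$. It follows that
$[\Delta_j]_{1/3}\le C2^{-j/15}$ for all $j$. The series
$w_\zeta=\sum_{j\ge0}2^{-j\zeta}\Delta_j$ is thus holomorphic for
${\rm Re}\,\zeta>-1/15$, and
\[
w_0=w,\qquad[w_\zeta]_{1/3}\le C\ \ \text{if }{\rm Re}\,\zeta\ge-\tfrac1{30},\qquad
[w_\zeta]_1\le C\ \ \text{if }{\rm Re}\,\zeta=1 .
\]
Choose $\ell\le ae^{-8}$ with $C\ell\le\rho_1$, where $a=\rho/(3R)$. For $0\le s\le\ell$,
the function $\Phi_V(sw_\zeta)$ is bounded by $C_0$ on the strip
$-1/30\le{\rm Re}\,\zeta\le1$, and \eqref{complex} applies on its right edge. The three
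lines theorem at $\zeta=0$ gives $\phi_V(sw)\le Cd_r^{c/31}$. Finally, the second bound
in \eqref{prop}, applied to $C_0^{-1}\Phi_V(\zeta w)$ with $I=[0,\ell]$, bounds
$\phi_V(w)$ by a constant times a positive power of $d_r$.
\end{proof}

Inserting Theorem~\ref{th:width} into \eqref{main1} and \eqref{long} gives a priori rates.

\begin{corollary}\label{co}
Assume (H1)--(H3) and (H5), and suppose that $d_r\le C_*\exp(-c_*r^\gamma)$ with
$C_*,c_*,\gamma>0$. Let $r\ge2$. Each of the following holds with probability at least
$1-\delta$, with constants that may also depend on $C_*,c_*,\gamma,\delta$.
\begin{itemize}
\item[(i)] For fixed $T$ and $p\ge Cr$, we have $\cE_T\le C\exp(-cr^\gamma)$. Here the
constants depend on $T$.
\item[(ii)] If (H4) holds, $T=2r^\gamma$ and $p\ge64r/\delta$, then
\[
\sup_{x\in\Omega}|v(x)-v^r(P^rx)|\le C\exp(-cr^\gamma/\log r).
\]
\end{itemize}
\end{corollary}

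\section{Examples}

In all the examples $m=1$ and $U_{\rm ad}=[-1,1]$.

\subsection{Example 1: Reaction-diffusion equations}

Tests 1 and 3 of \cite{FGN} concern the equation
\[
z_t-\tfrac1{10}\Delta z=z-z^3+bu\quad\text{in }(0,1)^d,\qquad
z(0)=b=\prod_{i=1}^d2x_i(1-x_i),
\]
with homogeneous Dirichlet conditions, for $d=1$ and $d=2$. We discretize with the $L^2$
projection $\Pi$ onto the first $n$ eigenfunctions. Thus $(\cdot,\cdot)_0$ is the $L^2$
product, $A=I-\Delta/10$, $F(y)=2y-\Pi y^3$ and $y_0=B=\Pi b$. We take $Ky=(b,y)_0$ for
$d=1$ and $K=0$ for $d=2$. Then (H1)--(H5) hold with constants independent of $n$, as we
now check.

For any $M$, (H2) follows from $\|\Pi y^3\|_1\le C\|y\|_2^3$, and (H3) from the
monotonicity of the cube and $H^1\subset L^6$. The Fourier coefficients of $b$ are
$O(\prod_ik_i^{-3})$, so $\|b\|_s<\infty$ for $s<5/2$. The $L^2$ energy estimate bounds
$\|y_u\|_0$ and hence fixes $R$.

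Let $[w]_{2/5}\le2R$ and write $Y_w=Z+X$ with $Z=Z_w$. By \eqref{Z}, $Z$ and $\nabla Z$
are uniformly bounded. Testing $\dot X+AX=G(Y_w)$ with $X$ bounds $\|X\|_0$, since
$(Y_w^3,X)_0\ge\frac12\|X\|_{L^4}^4-C$. Testing with $-\Delta X$ then bounds $\|X\|_1$, since
\[
-(\nabla Y_w^3,\nabla X)_0=-3\int Y_w^2(|\nabla X|^2+\nabla Z\cdot\nabla X)\le C\|Y_w\|_0^2 .
\]
Now $\|G(Y_w)\|_0\le C$, so variation of constants bounds $\|X\|_{7/4}$ and thus
$\|Y_w\|_{L^\infty}$. Then $\|G(Y_w)\|_1\le C$, and $\|Y_w\|_2\le M$ follows. This is (H1).

For (H4) it suffices that
$\frac1{10}\|\nabla x\|_0^2-\|x\|_0^2+(BKx,x)_0\ge c\|x\|_0^2$. For $d=2$ this holds
because $2\pi^2>10$. For $d=1$ write $x=x_1e_1+x'$, where $e_1$ is the first normalized
eigenfunction and $x'\perp e_1$. Since $(b,e_1)_0^2=128/\pi^6$ and $\|b\|_0^2=2/15$, the
form is at least
\[
\Bigl(\frac{\pi^2}{10}-1+\frac{64}{\pi^6}\Bigr)x_1^2
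+\Bigl(\frac{4\pi^2}{10}-1-\frac2{15}\Bigr)\|x'\|_0^2\ge\frac1{20}\|x\|_0^2 .
\]
The same inequality gives $\|Y_w\|_0\le\|b\|_0$, and so $|KY_w|\le2/15$, when
$[w]_1\le1/20$. This proves (H5) for $d=1$, and for $d=2$ it is immediate.

The running cost in those tests is $\|z\|_0^2+u^2/100$. Full and reduced trajectories
remain in a fixed $L^2$ ball, so it can be truncated and scaled to satisfy \eqref{g}.

\subsection{Example 2: Constant controls, smooth data and the case $\eta=0$}

Let $n=3$, $A=I$, $K=0$, $y_0=(0,1,0)$ and
\begin{equation}\label{ex2}
\dot y_1=-y_1+u,\qquad\dot y_2=-y_2,\qquad\dot y_3=-y_3+\chi(y_1,y_2),
\end{equation}
with $\chi\ge0$ bounded and Lipschitz. Then (H1) and (H3) hold.

\begin{proposition}
\begin{itemize}
\item[(i)] For every finite family of constant controls there are an entire function
$\chi$ and a cost such that the tail vanishes for every $T$, while $v^r(P^ry_0)-v(y_0)$
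is a positive number independent of $T$.
\item[(ii)] Replace $\nu$ by any probability law on inputs, and fix $p$, $T\ge2$ and
$r=2$. There are functions $\chi_k$, satisfying (H1)--(H3) with the same constants, for
which $\lambda_3^{1/2}/\cE_T\to0$ almost surely as $k\to\infty$.
\item[(iii)] In the setting of (ii), for every $\delta>0$ there is $\chi\in C_c^\infty$
such that $\lambda_3=0$ and $\cE_T>0$ with probability at least $1-\delta$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For a constant control $u^i$ we have $y_1=u^i(1-y_2)$. Take
$\chi=\prod_i\sin^2(y_1-u^i(1-y_2))$ and $g=-\min\{1,|y_3|\}$. All states and time
derivatives of these trajectories lie in the plane $y_3=0$. So the tail vanishes for
$r=2$, and $v^r=0$. Any other constant control makes $y_3$ positive, so $v(y_0)<0$.

(ii) The first two components of a response describe a compact curve, which does not
depend on $\chi$. It is a graph over $y_2$ and so has measure zero. The points
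$(u_*(1-e^{-t_*}),e^{-t_*})$ with $|u_*|<1$ and $1<t_*<2$ fill an open set. By Fubini's
theorem one of them, $x_*$, has almost surely a positive distance $D$ from the $p$ sampled
curves. Let $\chi_k(x)=\exp(-k-k|x-x_*|^2)$. Its holomorphic extension is bounded by $1$
for $|{\rm Im}\,x|\le1$. Comparison with the plane $y_3=0$ in \eqref{pod} gives
$\lambda_3^{1/2}\le2e^{-k(1+D^2)}$. Since $y_0$ and $B$ are snapshots, the first two
components of the unit normal to $V^2$ are at most $\lambda_3^{1/2}$ in modulus. The
constant control $u_*$ gives $y_3(t_*)\ge ce^{-k}/\sqrt k$. Hence
$\cE_T\ge ce^{-k}/\sqrt k$ for large $k$.

(iii) Take $\chi$ supported in a small disc around $x_*$, with $\chi(x_*)>0$. With
probability at least $1-\delta$ the sampled curves miss this disc. Then $V^2$ is the plane
$y_3=0$, and the control $u_*$ drives the state out of it.
\end{proof}

\subsection{Example 3: Noise of fixed intensity}

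\begin{proposition}
If $\sigma$ is replaced by $1$ in the definition of $\nu$, then the assertion
\eqref{main1} of Theorem~\ref{th:main} is false for every $\eta<3/17$.
\end{proposition}

\begin{proof}
Fix $T$, on which the constants may now depend. For large $N$ let
$A={\rm diag}(N,1,1)$, $B=(N^{-7/6},0,0)$, $y_0=0$, $K=0$, $r=2$ and
\[
F(y)=\bigl(0,\ \sin^2(\sqrt Ny_1)-\tfrac12N^{-7/3},\ y_2\bigr).
\]
Hypotheses (H1)--(H3) hold uniformly in $N$. For the input $W$ we have
$\sqrt NY_1=N^{-7/6}\xi$, where $\xi$ is a centred Gaussian process with variance
$(1-e^{-2Nt})/2$ and covariance at most $e^{-N|t-s|}/2$. Therefore
\[
Y_2(t)=N^{-7/3}\int_0^te^{s-t}\bigl(\xi^2-\tfrac12+O(N^{-7/3}\xi^4)\bigr)\,ds
\]
has second moment $O(N^{-17/3})$, and so does $\dot Y_3$. Conditioning on $\cK$ changes
only the constant. By \eqref{pod}, for any $p$ we have $\lambda_3\le CN^{-17/3}$ with
probability at least $3/4$.

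Let $\mathbf n$ be the unit normal to $V^2$ for $(\cdot,\cdot)_1$, so that $V^2$ has the
equation $N\mathbf n_1y_1+\mathbf n_2y_2+\mathbf n_3y_3=0$. From
$(\mathbf n,B)_1^2\le\lambda_3$ we get $N\mathbf n_1\to0$ on this event. The trajectory
for $u=0$ is $-\frac12N^{-7/3}(0,\,1-e^{-t},\,1-e^{-t}-te^{-t})$, and its last two
components are linearly independent. Hence $\cE_T\ge cN^{-7/3}$. This contradicts
\eqref{main1} with $\delta=1/2$ when $17(1-\eta)/6>7/3$.
\end{proof}

\subsection{Example 4: Long horizons}

Our last example shows that, for the law $\nu$, the exponent in \eqref{long} cannot be of
larger order than $1/\log T$, even if $p$ grows like a power of $T$.

\begin{proposition}
There is a sequence of systems, indexed by $k$ and satisfying (H1)--(H5) with the same
constants, with the following property. For $T=k^2$, $r=k+1$ and $p\le\exp(k^{1/3})$, with
probability tending to one,
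\[
\sum_{j>r}\lambda_j\le k^{-k/3}\qquad\text{and}\qquad\cE\ge e^{-Ck}.
\]
\end{proposition}

\begin{proof}
Let $n=k+2$, $A=I$, $K=0$, $y=(x,z_0,\dots,z_k)$, $y_0=(0,1,0,\dots,0)$ and
\[
\dot x=-x+u,\qquad\dot z_0=-z_0,\qquad\dot z_j=-z_j+\gamma z_{j-1}\sin x,\quad1\le j\le k .
\]
For $0<\gamma\le1$ we have $|z|\le1$, so (H1) holds with $R=1$ and an absolute constant
$M$. We take $\gamma=1/(2+2M)$. Then $|F(y)-F(y')|\le|y-y'|/2$ whenever $|y|\le M$, and
(H2)--(H5) hold uniformly in $k$. The solution is
\[
z_j(t)=e^{-t}S(t)^j/j!,\qquad S(t)=\gamma\int_0^t\sin x(s)\,ds .
\]

For the input $\sigma W$ with $\sigma$ fixed, $S(t)$ is an odd function of $W$, and it is
$\sqrt t$-Lipschitz in the Cameron--Martin norm. Gaussian concentration \cite{Bogachev}
gives $\PP(|S(t)|>k^{1/4}\sqrt t)\le2e^{-\sqrt k/2}$. We sum over the samples and the
integer times, and use \eqref{kappa} and $|\dot S|\le1$. With probability tending to one,
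all samples then satisfy $|S(t)|\le2k^{1/4}\sqrt{1+t}$ on $[0,T]$. Since
$e^{-t}(1+t)^{k/2}\le ek^{k/2}$, they satisfy $|\dot z_k|\le C^kk^{-k/4}$. Comparison with
the hyperplane $z_k=0$ in \eqref{pod} bounds the tail.

Let $(\mathbf n_x,\mathbf n_0,\dots,\mathbf n_k)$ be the unit normal to $V^r$. As $B$ is a
snapshot, $|\mathbf n_x|\le k^{-k/6}$. For $u\equiv1$, the values of $S$ on $[0,k]$ cover
$[0,\gamma k/4]$. The polynomial $s\mapsto\sum_j\mathbf n_j(\gamma ks/4)^j/j!$ has a
coefficient of modulus at least $e^{-Ck}$. The coefficients of a polynomial of degree $k$
are at most $e^{Ck}$ times its maximum modulus on $[0,1]$. Hence
$\dist(y_u(t),V^r)\ge e^{-Ck}$ for some $t\le k$. Take $g=-\min\{1,\dist(\cdot,V^r)\}$.
Then $v^r=0$, while $v(y_0)\le-e^{-Ck}$ because $|\dot y_u|\le C$.
\end{proof}

\section{Conclusions}

For the analytic semilinear systems considered here, the usual practice of choosing the POD
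dimension from the eigenvalue tail is justified if the snapshots come from white noise of
random intensity. On a fixed time interval, a number of trajectories proportional to $r$
gives, with high probability, an error bound for all controls whose exponent is arbitrarily
close to $1/2$. No law of the inputs attains $1/2$ itself with a fixed number of
trajectories. Under (H4) and (H5) the reduced value function of the infinite horizon
problem converges at the stretched exponential rate of the Kolmogorov widths, when they have
one, up to a constant and a logarithm in the exponent. The constants do not depend on the
spatial discretization.

We have assumed exact snapshots at all times of $[0,T]$, and we have not analyzed their
time discretization. We have made no attempt to optimize $C_1$ or $\beta$.

\begin{thebibliography}{99}

\bibitem{AFV} {\sc A. Alla, M. Falcone \& S. Volkwein}, \textit{Error analysis for POD
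approximations of infinite horizon problems via the dynamic programming approach}, SIAM J.
Control Optim. 55 (2017), 3091--3115.

\bibitem{AE} {\sc J. Apraiz \& L. Escauriaza}, \textit{Null-control and measurable sets},
ESAIM Control Optim. Calc. Var. 19 (2013), 239--254.

\bibitem{Bogachev} {\sc V. I. Bogachev}, \textit{Gaussian Measures}, American Mathematical
Society, Providence, 1998.

\bibitem{BG} {\sc Yu. A. Brudnyi \& M. I. Ganzburg}, \textit{On an extremal problem for
polynomials in $n$ variables}, Math. USSR-Izv. 7 (1973), 345--356.

\bibitem{CDDN} {\sc A. Cohen, W. Dahmen, R. DeVore \& J. Nichols}, \textit{Reduced basis
greedy selection using random training sets}, ESAIM Math. Model. Numer. Anal. 54 (2020),
1509--1524.

\bibitem{CLMMPS} {\sc M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng \& A. Sidford},
\textit{Uniform sampling for matrix approximation}, Proc. ITCS 2015, 181--190.

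\bibitem{CMM} {\sc M. B. Cohen, C. Musco \& C. Musco}, \textit{Input sparsity time low-rank
approximation via ridge leverage score sampling}, Proc. SODA 2017, 1758--1777.

\bibitem{FGN} {\sc J. de Frutos, B. Garc\'{\i}a-Archilla \& J. Novo}, \textit{Optimal bounds
for POD approximations of infinite horizon control problems based on time derivatives},
arXiv:2310.10552.

\bibitem{HV} {\sc M. Hinze \& S. Volkwein}, \textit{Error estimates for abstract
linear-quadratic optimal control problems using proper orthogonal decomposition}, Comput.
Optim. Appl. 39 (2008), 319--345.

\bibitem{Kashima} {\sc K. Kashima}, \textit{Noise response data reveal novel controllability
Gramian for nonlinear network dynamics}, Sci. Rep. 6 (2016), 27300.

\bibitem{KV01} {\sc K. Kunisch \& S. Volkwein}, \textit{Galerkin proper orthogonal
decomposition methods for parabolic problems}, Numer. Math. 90 (2001), 117--148.

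\bibitem{KV08} {\sc K. Kunisch \& S. Volkwein}, \textit{Proper orthogonal decomposition for
optimality systems}, ESAIM Math. Model. Numer. Anal. 42 (2008), 1--23.

\bibitem{KVX} {\sc K. Kunisch, S. Volkwein \& L. Xie}, \textit{HJB-POD-based feedback design
for the optimal control of evolution problems}, SIAM J. Appl. Dyn. Syst. 3 (2004), 701--722.

\bibitem{MXZ} {\sc S. Ma, L. Xue \& Z. Zhang}, \textit{Parametric sensitivity of POD
reduced-order models for semilinear evolution equations with applications to G-equations},
arXiv:2607.23212.

\bibitem{Moore} {\sc B. C. Moore}, \textit{Principal component analysis in linear systems:
controllability, observability, and model reduction}, IEEE Trans. Automat. Control 26 (1981),
17--32.

\bibitem{Redmann} {\sc M. Redmann}, \textit{Bilinear systems -- a new link to
$\mathcal H_2$-norms, relations to stochastic systems, and further properties}, SIAM J.
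Control Optim. 59 (2021), 2477--2497.

\bibitem{Sussmann} {\sc H. J. Sussmann}, \textit{Single-input observability of
continuous-time systems}, Math. Systems Theory 12 (1979), 371--393.

\bibitem{TV} {\sc F. Tr\"oltzsch \& S. Volkwein}, \textit{POD a-posteriori error estimates for
linear-quadratic optimal control problems}, Comput. Optim. Appl. 44 (2009), 83--115.

\bibitem{Vessella} {\sc S. Vessella}, \textit{A continuous dependence result in the analytic
continuation problem}, Forum Math. 11 (1999), 695--703.

\end{thebibliography}
\end{document}
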